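# A Short Proof of Carlier's Optimality Condition for Nonconvex Scalar Variational Problems

Claude

*Autonomous unpublished manuscript*

We consider the minimization of $\int_0^1 f(\dot u)$, with $f$ continuous, over the convex functions that lie above a Lipschitz convex obstacle and agree with it at $0$ and $1$. Carlier characterized the minimizers by means of a concave minorant of $f$. We give a short, self-contained proof of his theorem. The integrand is lowered as far as possible without letting any admissible polygon cost less than the optimal value, and the resulting function turns out to be concave. No separation theorem and no compactness argument for approximate multipliers is needed.

*Keywords:* Convexity constraint, convex order, Lagrange multipliers, duality

## 1. Introduction

Let $f:\mathbb R\to\mathbb R$ be continuous and let $\underline u$ be convex and Lipschitz on $[0,1]$. We are concerned with the problem

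$$\inf_{u\in\mathcal A} J(u),\qquad J(u):=\int_0^1 f(\dot u(t))\,dt, \tag{1}$$

over the set

$$\mathcal A:=\{u:[0,1]\to\mathbb R \text{ convex}:\ u\ge \underline u,\ u(0)=\underline u(0),\ u(1)=\underline u(1)\}. \tag{2}$$

Carlier [1, Theorem 3.1 and Corollary 3.2] proved that optimality in (1) is equivalent to the existence of a concave multiplier below $f$. He obtains approximate multipliers from the Hahn–Banach theorem, bounds them locally, and passes to the limit by Ascoli's theorem and a diagonal argument. The same duality was later studied in Bayesian persuasion, under other regularity assumptions, by Dworczak and Martini [4]. The simplest proof we know of is that of Dizdar and Kováč [2], who establish dual attainment by compactness and the absence of a gap by a separate duality argument. For Lipschitz objectives, Dworczak and Kolotilin [3] obtain the multiplier from a supergradient of the value function.

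Here both tasks are accomplished by one observation: *a minimal integrand is concave*. The use of a minimal element is modelled on the classical proof of the Hahn–Banach theorem through minimal sublinear functionals (see Simons [6, Section 1]). Concavity comes from merging masses at their barycenter, an operation which also serves to explain the convexity of prices in [3] (Section 4 of the 2019 preprint). We have not found these two ideas combined in this way elsewhere.

Section 2 expresses the constraint in terms of measures. Section 3 contains the theorem and its proof. Section 4 records the duality formula and explains how to dispense with Zorn's lemma.

## 2. The problem in terms of measures

### 2.1. Preliminaries

After adding a constant, we have $\underline u(0)=0$. Put $\alpha:=\dot{\underline u}(0_+)$, $\beta:=\dot{\underline u}(1_-)$ and $I:=[\alpha,\beta]$. If $\alpha=\beta$, then $\mathcal A=\{\underline u\}$ and there is nothing to prove, so we suppose $\alpha<\beta$. By convexity and (2), all chords of a function $u\in\mathcal A$ have slopes in $I$. In particular $u$ is Lipschitz.

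Let $\nu_{\dot u}$ be the image of Lebesgue measure on $[0,1]$ under $\dot u$, and set

$$\mathcal B:=\{\nu_{\dot u}:u\in\mathcal A\},\qquad \underline\nu:=\nu_{\dot{\underline u}}.$$

Since $J(u)=\int f\,d\nu_{\dot u}$, a function $u\in\mathcal A$ solves (1) exactly when $\nu_{\dot u}$ solves

$$\lambda:=\inf_{\nu\in\mathcal B}\int f\,d\nu. \tag{3}$$

The value $\lambda$ is finite because $f$ is bounded on $I$.

Let $\mathcal C$ be the set of real concave functions on $(\alpha,\beta)$, each extended to $\alpha$ and $\beta$ by its limits, which may be $-\infty$. These functions are continuous from $I$ to $[-\infty,\infty)$ and bounded above, so their integrals are well defined in $[-\infty,\infty)$.

### 2.2. The admissible measures

The next lemma is the majorization theorem of Hardy, Littlewood and Pólya [5]; see also [1, Lemma 2.4]. We include its proof.

**Lemma 2.1.** *A probability measure $\nu$ on $I$ belongs to $\mathcal B$ if and only if*

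$$\int\psi\,d\nu\ge\int\psi\,d\underline\nu\quad\text{for all }\psi\in\mathcal C. \tag{4}$$

**Proof.** Let $u$ be any Lipschitz convex function with $u(0)=0$ and $\nu_{\dot u}=\nu$; the primitive of the quantile function of $\nu$ is one. We show that $u\in\mathcal A$ is equivalent to (4). As $\dot u$ is nondecreasing,

$$\min_{t\in[0,1]}\big(u(t)-st\big)=\int\min(v-s,0)\,d\nu(v)\quad\text{for all }s\in\mathbb R,$$

and likewise for $\underline u$ and $\underline\nu$. Since $\underline u$ is the supremum of its affine minorants, $u\ge\underline u$ is therefore equivalent to (4) for the functions $\min(v-s,0)$. Also $u(1)=\int v\,d\nu$, so $u(1)=\underline u(1)$ is equivalent to (4) for the functions $\pm v$.

Nonnegative combinations of these functions, plus constants, give all piecewise affine concave functions. Every $\psi\in\mathcal C$ is a decreasing limit of such functions (take minima of supporting lines at a dense sequence of points), so monotone convergence completes the proof. $\square$

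Let $\mathcal K$ be the cone of positive multiples of the *finitely supported* elements of $\mathcal B$. By Lemma 2.1, a nonzero, finitely supported measure $\mu\ge0$ on $I$ lies in $\mathcal K$ if and only if $\int\psi\,d\mu\ge\mu(I)\int\psi\,d\underline\nu$ for all $\psi\in\mathcal C$. This condition is preserved by averaging two measures, and by merging masses at their barycenter, since merging cannot decrease the integral of a concave function. Thus, for $\rho,\sigma\ge0$, $\theta\in(0,1)$ and $x=\theta y+(1-\theta)z$,

$$\rho+\delta_y\in\mathcal K,\quad \sigma+\delta_z\in\mathcal K\quad\Longrightarrow\quad\theta\rho+(1-\theta)\sigma+\delta_x\in\mathcal K. \tag{5}$$

## 3. The optimality condition

**Theorem 3.1** (Carlier). *Let $f$ be continuous and let $\underline u$ be convex and Lipschitz, with $\alpha<\beta$. A measure $\nu\in\mathcal B$ solves (3) if and only if there is a $\underline\nu$-integrable $\varphi\in\mathcal C$ such that*

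$$\varphi\le f\ \text{ on }(\alpha,\beta),\qquad \varphi=f\ \ \nu\text{-a.e.},\qquad \int f\,d\nu=\int\varphi\,d\underline\nu. \tag{6}$$

**Proof.** If $\varphi\in\mathcal C$ and $\varphi\le f$ on $(\alpha,\beta)$, then $\varphi\le f$ on $I$ by continuity, and Lemma 2.1 gives

$$\int f\,d\mu\ \ge\ \int\varphi\,d\mu\ \ge\ \int\varphi\,d\underline\nu\quad\text{for all }\mu\in\mathcal B. \tag{7}$$

Hence (6) implies that $\nu$ is optimal.

For the converse, it is enough to find

$$\varphi\in\mathcal C\quad\text{with}\quad\varphi\le f\quad\text{and}\quad\int\varphi\,d\underline\nu\ge\lambda. \tag{8}$$

Indeed, if $\nu$ is optimal, all three terms of (7) with $\mu=\nu$ are then equal to $\lambda$, which gives the integrability of $\varphi$ and (6). Subtracting a constant from $f$, we assume $\lambda=0$.

*Step 1: a minimal integrand.* Let $\mathcal G$ be the set of all functions $g:I\to[-\infty,\infty)$ such that

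$$g\le f\qquad\text{and}\qquad\int g\,d\mu\ge0\ \text{ for all }\mu\in\mathcal K.$$

It contains $f$. Each integral is a finite sum with positive weights, so the pointwise infimum of a nonempty chain in $\mathcal G$ is again in $\mathcal G$. By Zorn's lemma, $\mathcal G$ has a minimal element $g$ for the pointwise order.

*Step 2: $g$ is concave.* Let $x=\theta y+(1-\theta)z$, where $\theta\in(0,1)$ and $g(y),g(z)$ are finite, and let $\varepsilon>0$. By minimality, $g-\varepsilon\mathbf 1_{\{y\}}\notin\mathcal G$. So some $\mu\in\mathcal K$ satisfies

$$0\le\int g\,d\mu<\varepsilon\,\mu(\{y\}).$$

Dividing $\mu$ by $\mu(\{y\})>0$, we get $\rho\ge0$ with $\rho+\delta_y\in\mathcal K$ and $\int g\,d\rho<\varepsilon-g(y)$. In the same way we get $\sigma\ge0$ with $\sigma+\delta_z\in\mathcal K$ and $\int g\,d\sigma<\varepsilon-g(z)$. By (5),

$$0\le\theta\int g\,d\rho+(1-\theta)\int g\,d\sigma+g(x)\le\varepsilon-\theta g(y)-(1-\theta)g(z)+g(x).$$

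Letting $\varepsilon\to0$ gives $g(x)\ge\theta g(y)+(1-\theta)g(z)$.

*Step 3: from polygons to the obstacle.* Let $u_n$ be the piecewise affine interpolant of $\underline u$ at the points $k/n$, $0\le k\le n$. Then $u_n\in\mathcal A$ and $\nu_{\dot u_n}\in\mathcal K$, so $\int_0^1g(\dot u_n)\,dt\ge0$. In particular $g$ is finite at the first and last slopes of $u_n$. These tend to $\alpha$ and $\beta$, so by concavity $g$ is finite on $(\alpha,\beta)$.

Let $\varphi\in\mathcal C$ coincide with $g$ on $(\alpha,\beta)$. Then $g\le\varphi\le f$ on $I$: at the endpoints, this follows from the concavity of $g$ and the continuity of $f$. Since $\dot u_n\to\dot{\underline u}$ a.e. and $\varphi$ is continuous and bounded above, Fatou's lemma gives

$$\int\varphi\,d\underline\nu=\int_0^1\varphi(\dot{\underline u})\,dt\ \ge\ \limsup_{n}\int_0^1\varphi(\dot u_n)\,dt\ \ge\ 0.$$

This is (8). $\square$

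Applying the theorem to $\nu=\nu_{\dot u}$ gives the condition for problem (1).

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $u\in\mathcal A$ solves (1) if and only if there is $\varphi\in\mathcal C$, with $\varphi(\dot{\underline u})$ integrable, such that*

$$\varphi\le f\ \text{ on }(\alpha,\beta),\qquad f(\dot u)=\varphi(\dot u)\ \text{ a.e.},\qquad\int_0^1f(\dot u)\,dt=\int_0^1\varphi(\dot{\underline u})\,dt.$$

## 4. Duality and remarks

The construction of $\varphi$ made no use of a minimizer. One multiplier therefore serves for all solutions, and (7) and (8) give the duality relation of [1, Proposition 4.1].

**Proposition 4.1.** *Under the assumptions of Theorem 3.1,*

$$\inf_{u\in\mathcal A}J(u)=\max\Big\{\int\varphi\,d\underline\nu:\ \varphi\in\mathcal C,\ \varphi\le f\Big\}.$$

The two remarks below are not needed for the results above.

**Remark.** The multiplier can be chosen finite, hence real and continuous, on the closed interval $I$. If $\varphi(\alpha)=-\infty$, take $a$ so close to $\alpha$ that $\varphi(a)\le\min_I f$ and a supporting line of $\varphi$ at $a$ has positive slope. Replacing $\varphi$ on $[\alpha,a]$ by this line increases $\varphi$, keeps it concave and keeps it below $f$. So (8) is preserved. The endpoint $\beta$ is treated in the same way.

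**Remark.** Zorn's lemma can be replaced by an ordinary induction. Let $D=\{y_1,y_2,\dots\}$ be a dense subset of $I$ containing the slopes of all the $u_n$. Start from $g_0=f$, and obtain $g_k$ from $g_{k-1}$ by lowering its value at $y_k$ to the least value in $[-\infty,\infty)$ that keeps it in $\mathcal G$. This value exists by the chain property in Step 1. Then $g:=\inf_k g_k$ belongs to $\mathcal G$ and cannot be lowered within $\mathcal G$ at any point of $D$.

Step 2 shows that $g$ satisfies the concavity inequality on $D$. As in Step 3, $g$ is finite on $D\cap(\alpha,\beta)$. Being concave there, it is locally Lipschitz, and it extends from that set to some $\varphi\in\mathcal C$. We have $g\le\varphi$ on $D$ and $\varphi\le f$ on $I$, so the application of Fatou's lemma is unchanged.
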